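\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\U}{\mathcal U}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}

\title{A Quantitative Minimum Principle for Feedback Control of the\\ Degenerate Fokker--Planck Equation of an SIRS Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Fokker--Planck control problem of Parkinson and Roy for a stochastic SIRS epidemic, in which feedback controls act on both the drift and a degenerate diffusion matrix. We assume that the noise intensities are positive and that neither transmission nor loss of immunity can be switched off completely. We prove that every Lipschitz feedback satisfies a pointwise minimum principle up to an error which, in measure on compact interior sets, is bounded by a power of its optimality gap. The constants do not depend on the regularity of the feedback. The principle compares the control with all periodic space--time patterns of control values, and it is strictly stronger than Pontryagin's. It holds asymptotically for the minimizers under a Lipschitz bound as the bound grows, whereas the exact principle can fail for every finite bound. It holds exactly for each measurable feedback that is a strong limit of a minimizing sequence. Such a limit exists and is unique after a generic linear perturbation of the control cost.
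\end{abstract}

\section{Introduction}

Compartmental models, which go back to Kermack and McKendrick \cite{KM}, are a standard tool for weighing the benefit of an epidemic intervention against its cost. The susceptible--infected--recovered--susceptible (SIRS) model covers diseases whose immunity wanes. When its rates are uncertain, one is led to stochastic differential equations, as in \cite{Gray}. The law of the epidemic state then obeys a Fokker--Planck (FP) equation, and the design of a policy becomes a control problem for that equation.

For controls in the drift of an FP equation, existence theorems and optimality conditions are available in \cite{FG,BB}. Existence with a controlled diffusion is studied in \cite{DK}, and a Pontryagin principle for a nonlocal problem with elliptic smoothing is proved in \cite{AD}. Parkinson and Roy applied FP control to epidemics, first with time-dependent controls \cite{PR1} and then with feedback controls that enter both the drift and the diffusion \cite{PR}. The main results stated in \cite{PR} are the existence of a minimizer in a ball of $W^{1,\infty}$ and a pointwise minimum principle for it (Theorems 3.5 and 3.8 there).

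Two difficulties remain in that analysis. The parabolic theory it invokes requires uniform ellipticity, but the SIRS diffusion matrix degenerates on part of the boundary. Also, needle variations are discontinuous, so they leave the admissible ball. Example~\ref{ex:fail} shows that the second point is a real obstruction. One must therefore let the Lipschitz bound tend to infinity, which calls for estimates that use no regularity of the control.

The closest results that we know for rough controls in a leading coefficient are those of Lou and Yong \cite{LY}, Lou \cite{Lou} and D.~Wachsmuth \cite{W}. They give strengthened Pontryagin principles for exact minimizers, for uniformly elliptic or parabolic equations in divergence form. There the energy estimate controls all terms of the Hamiltonian. The FP equation is in double divergence form, and its Hamiltonian contains second derivatives of the costate, which the energy estimate does not control. Conditions for near-optimal controls of ordinary and stochastic differential equations are due to Ekeland \cite{Ek} and Zhou \cite{Zhou}.

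Our results hold under assumptions (A1)--(A2) below. In particular, the noise intensities are positive, and the first two controls are bounded away from $1$. We make three contributions. First, we prove that the degenerate FP problem is well posed, and that every Lipschitz feedback $u$ satisfies
\[
\big|\{z\in\Gamma:\Delta_u(z)>\eta\}\big|\le C\Big(\frac{J(u)-J_*}{\eta^3}\Big)^{\alpha},\qquad 0<\eta\le1 .
\]
Here $\Gamma$ is a compact interior set, $\Delta_u$ is the amount by which $u$ fails to minimize the Hamiltonian, and $J_*$ is the infimum of the cost over all Lipschitz feedbacks. The constants $C,\alpha>0$ do not depend on $u$ (Theorem~\ref{thm:main}). The terminal cost need only be bounded, while the principle in \cite{PR} asks for $W^{2,\infty}$.

Second, the minimization that defines $\Delta_u$ runs over all periodic patterns of control values. This yields explicit conditions that Pontryagin's principle misses (Corollary~\ref{cor:lam} and Example~\ref{ex:strict}). Third, we obtain the exact principle for strong limits of minimizing sequences, which may be merely measurable. Such limits exist for generic linear control prices (Theorems~\ref{thm:generic} and~\ref{thm:meas}).

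The proof combines several known ideas. Oscillating variations are used in \cite{LY,Lou}, and the correctors are those of periodic homogenization \cite{BLP}. Averaging two solutions of an FP equation is the convexity behind the occupation measure approach to control \cite{FV}. Uniformity in the control comes from Krylov's estimates for operators with measurable coefficients \cite{K10,K12}.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:analysis} contains the main proofs. Section~\ref{sec:examples} derives explicit conditions for the SIRS model and gives two examples.

\section{The controlled SIRS model and its FP equation}\label{sec:model}

We use the model and domain of \cite{PR}. Put $x=(S,I)$, $R=1-S-I$, $\Omega=(0,1)^2$, $\Omega_T=\Omega\times(0,T)$ and $z=(x,t)$. Infection, loss of immunity and recovery have directions and intensities
\[
\xi_1=(-1,1),\quad \xi_2=(1,0),\quad \xi_3=(0,-1),\qquad r_1=SI,\quad r_2=R,\quad r_3=I,
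\]
and positive rates $(c_1,c_2,c_3)=(\beta,\lambda,\gamma)$. Births and deaths at a common rate $\delta\ge0$ give the drift $F_0=\delta(1-S,-I)$. A control value $w\in R_U=\prod_{k=1}^3[0,u_k^{\max}]$ multiplies the three transitions by $a(w)=(1-w_1,1-w_2,1+w_3)$. The dynamics are
\[
dx=F_0(x)\,dt+\sum_{k=1}^3a_k(u)\,r_k(x)\,\xi_k\,(c_k\,dt+\sigma_k\,dW_k).
\]
Throughout, the following conditions are imposed on the model and on the cost data $\ell,G,K$.
\begin{itemize}
\item[(A1)] $\sigma_1,\sigma_2,\sigma_3>0$, $\;u_1^{\max},u_2^{\max}<1$ and $u_3^{\max}\le1$.
\item[(A2)] The initial probability density $\rho_0$ is in $L^8(\Omega)$, $G\in L^\infty(\Omega_T)$, $K\in L^\infty(\Omega)$, and $\ell$ is continuous on $\overline{\Omega_T}\times R_U$.
\end{itemize}
Condition (A2) includes the data of the existence theorem in \cite{PR}, since $H^1(\Omega)\subset L^8(\Omega)$ and a finite convex lower semicontinuous function on a box is continuous. Condition (A1) excludes the endpoint values $u_1^{\max}=u_2^{\max}=1$ used in the computations there.

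We shall average coefficients, so we allow slightly more general ones. Let $a_*=1-\max(u_1^{\max},u_2^{\max})$ and $\mathcal A=[a_*,2]^3\times[a_*^2,4]^3$. For $\ba=(a,s)\in\mathcal A$ set
\[
F^{\ba}=F_0+\sum_kc_ka_kr_k\xi_k,\qquad
D^{\ba}=\frac12\sum_k\sigma_k^2s_kr_k^2\,\xi_k\xi_k^T,\qquad
L^{\ba}=F^{\ba}\cdot\nabla+D^{\ba}:\nabla^2 .
\]
These are affine in $\ba$. The value $w$ corresponds to $\ba(w)=(a_k(w),a_k(w)^2)_k$, and we write $L^w,D^w$ for its operator and diffusion matrix. Each $D^\ba$ is positive definite on $\overline\Omega\setminus Z$, where
\[
Z=\{I=0\}\cup\{(0,1)\}.
\]

A \emph{field} is a Lipschitz map $\ba:\overline{\Omega_T}\to\mathcal A$. Given a field, put $B=F-\operatorname{div}D$, where $(\operatorname{div}D)_i=\sum_j\partial_jD_{ij}$. The FP equation and its adjoint are
\begin{align}
&\rho_t+\nabla\cdot(\rho B-D\nabla\rho)=0, &&\rho(0)=\rho_0, &&(\rho B-D\nabla\rho)\cdot n=0\ \text{ on }\partial\Omega,\label{eq:fp}\\
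&q_t+Lq=G, &&q(T)=-K, &&D\nabla q\cdot n=0\ \text{ on }\partial\Omega\setminus Z.\label{eq:adj}
\end{align}
Let $\U$ be the set of all Lipschitz maps $u:\overline{\Omega_T}\to R_U$. The costs are
\[
\C(\ba)=\int_{\Omega_T}G\rho+\int_\Omega K\rho(T),\qquad
J(u)=\int_{\Omega_T}\ell(z,u(z))\,dz+\C(\ba(u)),\qquad J_*=\inf_{\U}J .
\]
The admissible set of \cite{PR} is $U_M=\{u\in\U:\|u_k\|_{W^{1,\infty}}\le M,\ k=1,2,3\}$.

\section{Analysis of the control problem}\label{sec:analysis}

We begin with well-posedness. Write $[\xi]^2=\sum_kr_k^2(\xi_k\cdot\xi)^2$. For a field, $B-F_0$ is a combination of the vectors $r_k\xi_k$ with bounded coefficients. Hence
\begin{equation}\label{eq:structure}
c[\xi]^2\le D\xi\cdot\xi\le C[\xi]^2,\qquad |(B-F_0)\cdot\xi|\le C[\xi],
\end{equation}
where the last constant depends on the Lipschitz constant of the field. Drifts in the range of the noise are used in a similar way in \cite{LL}.

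\begin{definition}
A \emph{state} is a weakly continuous curve $\rho:[0,T]\to L^8(\Omega)$ with $[\nabla\rho]\in L^2(\Omega_T)$, $\rho(0)=\rho_0$, and
\[
\frac d{dt}\int_\Omega\rho\varphi=\int_\Omega(\rho B-D\nabla\rho)\cdot\nabla\varphi\qquad\text{for all }\varphi\in H^1(\Omega).
\]
A \emph{costate} is a bounded function $q$, weakly continuous in time, with $[\nabla q]\in L^2(\Omega_T)$, $q(T)=-K$, and
\[
\frac d{dt}\int_\Omega q\psi=\int_\Omega\big(D\nabla q\cdot\nabla\psi-\psi B\cdot\nabla q+G\psi\big)
\qquad\text{for all }\psi\in H^1(\Omega)\text{ vanishing near }Z.
\]
The second definition also makes sense for $G\in L^2(\Omega_T)$.
\end{definition}

\begin{theorem}\label{thm:wp}
Under {\rm(A1)--(A2)}, each field has a unique state $\rho$ and a unique costate $q$, and the following hold.
\begin{enumerate}
\item[(a)] Each $\rho(t)$ is a probability density, and $\rho$ is continuous and positive in $\Omega_T$.
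\item[(b)] $|q|\le T\|G\|_\infty+\|K\|_\infty$, and $q\le0$ if $G,K\ge0$. Moreover $q\in W^{2,1}_{p,\rm loc}(\Omega\times[0,T))$ for all $p<\infty$.
\item[(c)] Any costate, even for a right side $G\in L^2(\Omega_T)$, satisfies
\begin{equation}\label{eq:dual}
\int_{\Omega_T}G\rho+\int_\Omega K\rho(T)=-\int_\Omega\rho_0\,q(0).
\end{equation}
\item[(d)] If $\ba_n\to\ba$ uniformly with bounded Lipschitz constants, then $\C(\ba_n)\to\C(\ba)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Existence.} Replace $D$ by $D_\nu=D+\nu\,\mathrm{Id}$ in both weak formulations, keeping $B$ and allowing all $H^1$ test functions. These problems are uniformly parabolic. Their solutions satisfy $\rho\ge0$, $\int\rho(t)=1$, and the pointwise bounds in (b).

For $p\in\{2,8\}$, test with $\rho^{p-1}$, at first for bounded $\rho_0$:
\[
\frac1{p(p-1)}\frac d{dt}\int\rho^p+\int\rho^{p-2}D_\nu\nabla\rho\cdot\nabla\rho
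=\int\rho^{p-1}(B-F_0)\cdot\nabla\rho+\frac1p\int F_0\cdot\nabla(\rho^p).
\]
Since $F_0\cdot n\le0$ on $\partial\Omega$ and $\nabla\cdot F_0=-2\delta$, the last term is at most $\frac{2\delta}p\int\rho^p$. The preceding term is handled by \eqref{eq:structure} and Young's inequality. Gr\"onwall's lemma then bounds $\rho$ in $L^\infty(0,T;L^8)$ and bounds $[\nabla\rho]$ and $\sqrt\nu\,\nabla\rho$ in $L^2(\Omega_T)$, uniformly in $\nu$. These bounds extend to $\rho_0\in L^8$ by approximation. Testing the adjoint equation with $q$ bounds $[\nabla q]$ and $\sqrt\nu\,\nabla q$ in the same way.

For the test functions in the definition, $\int\rho\varphi$ and $\int q\psi$ are therefore equicontinuous in time. Weak limits as $\nu\to0$ are a state and a costate.

Inside $\Omega$, both equations are locally uniformly parabolic with Lipschitz leading coefficients. Interior $L^p$ theory \cite[Ch.~VII]{Lieb} gives the regularity of $q$. The H\"older estimate and Harnack inequality of \cite{AS}, together with $\int\rho(t)=1$, give the continuity and positivity of $\rho$.

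\emph{Duality.} Let $\vartheta$ be smooth, with $\vartheta=0$ on $[0,1]$ and $\vartheta=1$ on $[2,\infty)$. Set
\[
\zeta=\vartheta(I/\eps)\,\vartheta\big((S+(1-I)^2)/\eps^2\big).
\]
For small $\eps$, its gradient is supported in two regions. The first, where $I\le2\eps$, has area $O(\eps)$, and there $[\nabla\zeta]+|B\cdot\nabla\zeta|\le C$. The second, where $S\le2\eps^2$ and $1-I\le2\eps$, has area $O(\eps^3)$. There $|r_1|\le C\eps^2$ and $|r_2|\le C\eps$, so $[\nabla\zeta]\le C\eps^{-1}$ and $|B\cdot\nabla\zeta|\le C\eps^{-2}$. Thus, as $\eps\to0$,
\begin{equation}\label{eq:cut}
[\nabla\zeta]\to0\ \text{ in }L^{8/3}(\Omega_T),\qquad B\cdot\nabla\zeta\to0\ \text{ in }L^{8/7}(\Omega_T).
\end{equation}
After multiplication by a cutoff vanishing near $Z$, both $\rho$ and $q$ lie in $L^2(0,T;H^1)$ and have time derivative in $L^2(0,T;(H^1)')$. The product rule gives
\[
\frac d{dt}\int\zeta\rho q=\int\zeta G\rho+\int\big(\rho qB-qD\nabla\rho+\rho D\nabla q\big)\cdot\nabla\zeta .
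\]
By \eqref{eq:structure}, \eqref{eq:cut} and H\"older's inequality, the last integral tends to zero in $L^1(0,T)$. This proves \eqref{eq:dual} for every state and every costate. Varying $G$ shows that the state is unique. Varying the initial time and the initial density shows that the costate is unique.

\emph{Continuity.} The states $\rho_n$ in (d) obey the bounds above uniformly. By the Aubin--Lions lemma away from $Z$ and the $L^8$ bound, a subsequence converges strongly in $L^2(\Omega_T)$, and weakly at each time. Also $B_n\to B$ weakly-$*$ in $L^\infty$, and each $r_k\xi_k\cdot\nabla\rho_n$ converges weakly in $L^2$. The limit is therefore the state of $\ba$, and (d) follows.
\end{proof}

The Arzel\`a--Ascoli theorem, part (d) and the identity $\U=\bigcup_MU_M$ now give the existence statement of \cite{PR} for the degenerate equation.

\begin{corollary}\label{cor:exist}
Under {\rm(A1)--(A2)}, $J$ has a minimizer $u_M$ on each $U_M$, and $J(u_M)\to J_*$ as $M\to\infty$.
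\end{corollary}

We shall use two consequences of \eqref{eq:dual}. If $\varphi\in W^{2,1}_3(\Omega_T)$ vanishes near $\partial\Omega$ and at $t=T$, then $\varphi$ is a costate for the data $(\varphi_t+L\varphi,0)$, so
\begin{equation}\label{eq:test}
\int_{\Omega_T}\rho\,(\varphi_t+L\varphi)=-\int_\Omega\rho_0\,\varphi(0).
\end{equation}
The other consequence is the counterpart of \cite[Lemma~3.7]{PR}.

\begin{lemma}\label{lem:diff}
Let two fields $\ba,\hat\ba$ agree outside a compact subset of $\Omega_T$. If $q$ is the costate of $\ba$ and $\hat\rho$ is the state of $\hat\ba$, then
\[
\C(\hat\ba)-\C(\ba)=-\int_{\Omega_T}\hat\rho\,(L^{\hat\ba}-L^{\ba})q .
\]
\end{lemma}

\begin{proof}
The function $q$ is a costate for $\hat\ba$ with right side $G+(L^{\hat\ba}-L^\ba)q\in L^2(\Omega_T)$. Apply \eqref{eq:dual} to both fields and subtract.
\end{proof}

The bounds obtained so far deteriorate with the Lipschitz constant. To replace them, we recall five results on operators $P=\partial_t+A:\nabla^2+b\cdot\nabla$ in two space dimensions, with bounded measurable coefficients and $A$ uniformly positive definite. Functions are in $W^{2,1}_3$. Constants depend only on the coefficient bounds, the ellipticity and the sets involved. Put
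\[
Q=B_r(x_0)\times(t_0,t_0+2r^2),\qquad Q^+=B_r(x_0)\times(t_0+r^2,t_0+2r^2).
\]
\begin{itemize}
\item[(E1)] If $\psi$ vanishes on the lateral boundary and at the final time of a bounded cylinder, then $\sup|\psi|\le C\|P\psi\|_{L^3}$ (Krylov's maximum principle, \cite[Ch.~VII]{Lieb}).
\item[(E2)] An interior H\"older norm of $\psi$ is bounded by $C(\sup|\psi|+\sup|P\psi|)$. If $\psi\ge0$ and $P\psi=0$ in $O\times(0,t_1)$, with $O$ connected, $O'\Subset O$ and $0<t_0<t_1$, then $\sup_{O'}\psi(\cdot,t_0)\le C\inf_{O'}\psi(\cdot,0)$ (Krylov--Safonov, \cite[Ch.~VII]{Lieb}).
\item[(E3)] There are $c>0$ and $\kappa\ge1$ such that, if $\psi\ge0$ and $P\psi\le0$ in $Q$, then $\psi(x_0,t_0)\ge c\,|Q^+\cap\{P\psi\le-1\}|^\kappa$ \cite[Theorem~4.1]{K10}; see also \cite{K12}.
\item[(E4)] For some $p_0>0$, $\|\nabla^2\psi\|_{L^{p_0}(Q^+)}\le C(\sup_Q|\psi|+\|P\psi\|_{L^3(Q)})$ \cite{K12}.
\item[(E5)] Let $P_n\psi_n=G\in L^\infty$, with uniform bounds and ellipticity. Suppose that $\psi_n\to\psi$ locally uniformly and that the coefficients of $P_n$ converge a.e.\ to those of $P$. The limit $\psi$ need not be in $W^{2,1}_3$, but it is an $L^3$-viscosity solution of $P\psi=G$. Consequently, at a.e.\ $z_0$ there is a polynomial $\pi$ of parabolic degree at most two with $\psi=\pi+o(|x-x_0|^2+|t-t_0|)$ and $P\pi(z_0)=G(z_0)$ \cite[Sections~3 and~6]{CKS}.
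\end{itemize}
In the situation of (E5), the derivatives of $\psi$ at $z_0$ mean those of $\pi$.

The next lemma gives two-sided bounds on the state that are the same for all fields. The upper bound is a form of Krylov's estimate; compare \cite{BKR}.

\begin{lemma}\label{lem:occ}
For each compact $\Gamma\subset\Omega_T$ there are $C,c>0$ and $\kappa\ge1$ such that the state of every field satisfies
\[
\|\rho\|_{L^{3/2}(\Gamma)}\le C,\qquad \int_E\rho\ge c\,|E|^\kappa\quad\text{for all measurable }E\subset\Gamma .
\]
\end{lemma}

\begin{proof}
Choose smooth connected open sets $O'\Subset O\Subset\Omega$ with $\Gamma\subset O'\times(0,T)$ and $\int_{O'}\rho_0\ge\frac12$. On $O$, the operators $\partial_t+L$ have bounds and ellipticity independent of the field.

Let $f\ge0$ be bounded and supported in $\Gamma$. Solve $\psi_t+L\psi=-f$ in $O\times(0,T)$ with zero lateral and final data. Then $\psi\in W^{2,1}_p$ for all finite $p$, and (E1) gives $0\le\psi\le h:=C\|f\|_{L^3}$. Fix $\zeta\in C_c^\infty(O)$ with $\zeta=1$ on $O'$, and put
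\[
X=\int\rho f,\qquad Y=\int\rho\,\zeta^2D\nabla\psi\cdot\nabla\psi .
\]
Use $\zeta^2\psi$ and $\zeta^2\psi^2$ in \eqref{eq:test}. Since $\int_{\Omega_T}\rho=T$, the Cauchy--Schwarz inequality gives
\[
X\le Ch+CY^{1/2},\qquad Y\le hX+Ch^2+ChY^{1/2}.
\]
Hence $Y\le2hX+Ch^2$, and then $X\le Ch$. The upper bound follows by duality.

For the lower bound, cover $\Gamma$ by finitely many sets $Q^+$ with $Q\Subset O'\times(0,T)$. One of them contains a fixed fraction of $E$, so we may assume $E\subset Q^+$. Let $-\psi$ be the costate for $G=\mathbf 1_E$ and $K=0$. Then $\psi\ge0$ and $\psi_t+L\psi=-\mathbf 1_E$, so (E3) gives $\psi(x_0,t_0)\ge c|E|^\kappa$. The equation is homogeneous before time $t_0+r^2$, so (E2) gives $\psi(\cdot,0)\ge c|E|^\kappa$ on $O'$. Finally, $\int_E\rho=\int\rho_0\psi(0)$ by \eqref{eq:dual}.
\end{proof}

Given $\rho$ and $q$, we define the Hamiltonian by
\begin{equation}\label{eq:H}
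H(z,w)=\ell(z,w)-\rho(z)\,L^wq(z).
\end{equation}
The Hamiltonian in \cite{PR} is \eqref{eq:H} plus $\nabla\cdot(\rho D\nabla q)$. That term integrates to zero under the adjoint boundary condition, but along a feedback it involves $\nabla u$. The form \eqref{eq:H} depends only on the value of the control.

We next extend $H$ from values to patterns. A \emph{pattern} is a smooth map $v:\R^2_y\times\R_\tau\to R_U$ that is periodic in $\tau$ and periodic in $y$ with respect to some lattice. Let $\langle\cdot\rangle$ denote the mean over a period cell.

Fix $x\in\Omega$. By the strong maximum principle, the periodic kernel of $\partial_\tau+D^{v(y,\tau)}(x):\nabla_y^2$ consists of the constants. As usual in periodic homogenization \cite{BLP}, the adjoint kernel is then spanned by a positive function $m=m(x,y,\tau)$:
\begin{equation}\label{eq:m}
m_\tau=\sum_{i,j}\partial_{y_i}\partial_{y_j}\big(D^{v}_{ij}(x)\,m\big),\qquad\langle m\rangle=1 .
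\end{equation}
Put $\bar\ba_v(x)=\langle m\,\ba(v)\rangle\in\mathcal A$ and $\bar\ell_v(z)=\langle\ell(z,v)\rangle$. By the Fredholm alternative, there is a unique periodic $\R^6$-valued corrector $\chi$ of mean zero with
\begin{equation}\label{eq:chi}
\chi_\tau+D^v(x):\nabla_y^2\chi=\ba(v)-\bar\ba_v(x).
\end{equation}
The implicit function theorem in H\"older spaces and parabolic regularity show that $\chi$ and $\bar\ba_v$ are smooth in all variables, including $x\in\Omega$.

\begin{definition}
The \emph{pattern Hamiltonian} and the \emph{defect} of a control $u$ with state $\rho$ and costate $q$ are
\[
\mathcal H(z,v)=\bar\ell_v(z)-\rho(z)\,L^{\bar\ba_v(x)}q(z),\qquad
\Delta_u(z)=H(z,u(z))-\inf_v\mathcal H(z,v).
\]
\end{definition}

For a constant pattern $w$ we have $\mathcal H(z,w)=H(z,w)$. Therefore
\begin{equation}\label{eq:classical}
\Delta_u(z)\ge H(z,u(z))-\min_{w\in R_U}H(z,w)\ge0 .
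\end{equation}
For each $v$, $\mathcal H$ is a continuous function of the finite-dimensional variable $(z,\rho,\nabla q,\nabla^2q)$. By Lindel\"of's theorem, the infimum may be taken over one fixed countable family of patterns. In particular $\Delta_u$ is measurable.

We now build competitors. Fix $u\in\U$, patterns $v_1,\dots,v_N$, and \emph{weights} $\omega_j\in C_c^\infty(\Omega_T)$ with $\omega_j\ge0$ and $\sum_j\omega_j\le1$. Set
\[
\ba_\omega=\ba(u)+\sum_j\omega_j\big(\bar\ba_{v_j}-\ba(u)\big),\qquad
l_j=\bar\ell_{v_j}-\ell(z,u),\qquad l_\omega=\sum_j\omega_jl_j .
\]
Then $\ba_\omega$ is a field. The first lemma shows that such averaged coefficients cannot do better than true controls.

\begin{lemma}\label{lem:relax}
$J_*\le J_\omega:=\int_{\Omega_T}\big(\ell(z,u)+l_\omega\big)+\C(\ba_\omega)$.
\end{lemma}

\begin{proof}
Let $\Gamma\subset\Omega_T$ be a compact neighborhood of the supports of the weights. Let $q_\omega$ be the costate of $\ba_\omega$, and put $f_j=(L^{\bar\ba_{v_j}}-L^u)q_\omega\in L^3(\Gamma)$. If $\tilde u\in\U$ equals $u$ outside $\Gamma$ and has state $\tilde\rho$, Lemma~\ref{lem:diff} gives
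\begin{equation}\label{eq:gap}
J(\tilde u)-J_\omega=\int_\Gamma\Big(\ell(z,\tilde u)-\ell(z,u)-\tilde\rho\,(L^{\tilde u}-L^u)q_\omega\Big)-\sum_j\int_\Gamma\omega_j\,(l_j-\tilde\rho f_j).
\end{equation}
Fix $\eps>0$. We construct $\tilde u$ in two steps.

\emph{Step 1: switching in time.} We claim that there are disjoint open sets $O_j\subset\Gamma$ such that every state $\tilde\rho$ satisfies
\begin{equation}\label{eq:chatter}
\Big|\sum_j\int_\Gamma(\mathbf 1_{O_j}-\omega_j)(l_j-\tilde\rho f_j)\Big|\le\eps .
\end{equation}
By Lemma~\ref{lem:occ}, the functions $l_j-\tilde\rho f_j$ are bounded in $L^1(\Gamma)$ uniformly in $\tilde\rho$. So we may replace the weights by their values at the centers of a fine grid of boxes.

In an open box $\Pi$ of the grid, let $O_j$ be the set where the fractional part of $nt$ lies in the $j$th of $N$ consecutive open intervals of lengths $\omega_1,\dots,\omega_N$. Then $\mathbf 1_{O_j}-\omega_j=b'(nt)$ a.e.\ in $\Pi$, with $b$ periodic and Lipschitz. The integral $\int_\Pi l_j\,b'(nt)$ tends to zero as $n\to\infty$. For $f\in C_c^\infty(\Pi)$, the choice $\varphi=n^{-1}b(nt)f$ in \eqref{eq:test} gives $\int\tilde\rho f\,b'(nt)=O(1/n)$, uniformly over all states. By density and the $L^{3/2}$ bound, this integral tends to zero uniformly for each $f\in L^3(\Pi)$. A large $n$ gives \eqref{eq:chatter}.

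\emph{Step 2: inserting the patterns.} Take open sets $O_j'\Subset O_j$ and $\zeta_j\in C_c^\infty(O_j;[0,1])$ with $\zeta_j=1$ on $O_j'$. Define
\[
\tilde u=u+\sum_j\zeta_j\,(v_j^h-u)\in\U,\qquad v_j^h(x,t)=v_j(x/h,t/h^2).
\]
The first integrand in \eqref{eq:gap} vanishes outside $\bigcup_jO_j$ and is bounded by $C+C\tilde\rho(|\nabla q_\omega|+|\nabla^2q_\omega|)$. By Lemma~\ref{lem:occ} and H\"older's inequality, we can fix the sets $O_j'$ so that the following holds for every $h$: replacing $O_j$ by $O_j'$ changes that integral, and the sum in \eqref{eq:chatter}, by at most $\eps$ each.

On $O'_j$ we have $\tilde u=v_j^h$, and $\int_{O_j'}(\ell(z,v_j^h)-\bar\ell_{v_j})\to0$ as $h\to0$. Since $L^\ba$ is affine in $\ba$, there is a fixed $g\in L^3(\Gamma;\R^6)$ with
\begin{equation}\label{eq:osc}
\int_{O_j'}\tilde\rho\,(L^{\tilde u}-L^{\bar\ba_{v_j}})q_\omega=\int_{O_j'}\tilde\rho\;g\cdot\big(\ba(v_j^h)-\bar\ba_{v_j}\big).
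\end{equation}
We claim that this tends to zero. By the $L^{3/2}$ bound it suffices to treat $g\in C_c^\infty(O_j';\R^6)$. For such $g$, put $\varphi=h^2g\cdot\chi_j(x,x/h,t/h^2)$. By \eqref{eq:chi},
\[
\varphi_t+L^{\tilde u}\varphi=g\cdot\big(\ba(v_j^h)-\bar\ba_{v_j}\big)+O(h)
\]
uniformly, so \eqref{eq:test} proves the claim. Combining \eqref{eq:gap}--\eqref{eq:osc} gives $\limsup_{h\to0}J(\tilde u)\le J_\omega+3\eps$.
\end{proof}

We have no bound, uniform in $u$, for the response of the state to a small change of the diffusion matrix. The next lemma avoids the need for one. It prescribes the perturbed state as an average of two states, and then chooses the weights to match.

\begin{lemma}\label{lem:mix}
Let $\rho,q$ be the state and costate of $u$, and let $\rho'$ be the state of $\ba_\omega$. For $0<\theta<1$ put $\rho_\theta=(1-\theta)\rho+\theta\rho'$. Then
\begin{equation}\label{eq:mix}
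J_*-J(u)\le\theta\int_{\Omega_T}\rho'\Big(\frac{l_\omega}{\rho_\theta}-(L^{\ba_\omega}-L^u)q\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be the union of the supports of the weights, and write $\mathcal L=L^{\ba_\omega}-L^u$. By Theorem~\ref{thm:wp}(a), the function $\mu=\theta\rho'/\rho_\theta$ is continuous on $\Omega_T$ with values in $(0,1)$. Take smooth $\mu_n$ with values in $[0,1]$ that converge to $\mu$ uniformly on $\Gamma$.

The weights $\mu_n\omega_j$ define a field $\ba_n$ with operator $L^u+\mu_n\mathcal L$ and costate $q_n$. These fields converge uniformly, so they have a common modulus of continuity. The $q_n$ are uniformly bounded. Interior $L^p$ estimates therefore bound $\mathcal Lq_n$ in $L^3(\Gamma)$. Lemma~\ref{lem:diff} gives
\[
\C(\ba(u))-\C(\ba_n)=\int\rho\,\mu_n\,\mathcal Lq_n,\qquad
\C(\ba_\omega)-\C(\ba_n)=-\int\rho'(1-\mu_n)\,\mathcal Lq_n .
\]
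Hence
\[
(1-\theta)\,\C(\ba(u))+\theta\,\C(\ba_\omega)-\C(\ba_n)=\int_\Gamma\rho_\theta\,(\mu_n-\mu)\,\mathcal Lq_n\longrightarrow0 .
\]
Apply Lemma~\ref{lem:relax} to the weights $\mu_n\omega_j$ and let $n\to\infty$. This yields
\[
J_*\le J(u)+\int\mu\,l_\omega+\theta\big(\C(\ba_\omega)-\C(\ba(u))\big).
\]
By Lemma~\ref{lem:diff}, the last bracket equals $-\int\rho'\mathcal Lq$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Quantitative minimum principle]\label{thm:main}
Assume {\rm(A1)--(A2)}, and let $\Gamma\subset\Omega_T$ be compact. There are $C,\alpha>0$ such that, for every $u\in\U$ and $0<\eta\le1$,
\[
\big|\{z\in\Gamma:\Delta_u(z)>\eta\}\big|\le C\Big(\frac{J(u)-J_*}{\eta^3}\Big)^{\alpha}.
\]
The constants depend only on $\Gamma$, $T$, $\rho_0$, $R_U$, the model parameters and $\|\ell\|_\infty$.
\end{theorem}

\begin{proof}
Let $E$ be the set on the left, and suppose that $e=|E|>0$. Note that $e\le T$. Take $\kappa$ from Lemma~\ref{lem:occ}.

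We first discard extreme values of $\rho$. Chebyshev's inequality gives $|\{\rho>4T/e\}|\le e/4$. For $b>0$, the set $A=\Gamma\cap\{\rho<be^\kappa\}$ satisfies $c|A|^\kappa\le\int_A\rho\le be^\kappa T$. Hence $|A|\le e/4$ for a small fixed $b$.

The rest of $E$ has measure at least $e/2$, and countably many patterns suffice to define $\Delta_u$. So there are patterns $v_1,\dots,v_N$ and disjoint compact sets $E_j\subset E$, with union $E'$, such that
\begin{equation}\label{eq:good}
|E'|\ge\frac e4,\qquad be^\kappa\le\rho\le\frac{4T}e\ \text{ on }E',\qquad
\mathcal H(z,v_j)-H(z,u(z))\le-\eta\ \text{ on }E_j .
\end{equation}
Choose weights with disjoint supports and with $\omega_j=1$ on $E_j$. We apply Lemma~\ref{lem:mix} with $\theta\le\frac12$.

Outside $E'$, the integrand of \eqref{eq:mix}, including the factor $\theta$, is bounded by $2\|\ell\|_\infty+C\rho'(|\nabla q|+|\nabla^2q|)$. It vanishes off the supports of the weights. By the uniform $L^{3/2}$ bound for $\rho'$ on a fixed neighborhood of $\Gamma$, its contribution tends to zero as those supports shrink to the sets $E_j$.

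On $E'$, put $k=\rho'/\rho$. The last condition in \eqref{eq:good} says that $l_\omega-\rho(L^{\ba_\omega}-L^u)q\le-\eta$. Also
\[
\Big|\frac\rho{\rho_\theta}-1\Big|=\frac{\theta|k-1|}{1-\theta+\theta k}\le\min\{1,\,2\theta(1+k)\}\le\big(2\theta(1+k)\big)^{1/2}.
\]
The integrand on $E'$ is therefore at most
\[
\theta k\Big(-\eta+l_\omega\Big(\frac\rho{\rho_\theta}-1\Big)\Big)\le-\theta\eta k+C\theta^{3/2}(1+k)^{3/2}.
\]
Lemma~\ref{lem:occ} applies to both $\rho$ and $\rho'$. Together with \eqref{eq:good}, it gives
\[
\int_{E'}k\ge\frac e{4T}\int_{E'}\rho'\ge ce^{\kappa+1},\qquad
\int_{E'}(1+k)^{3/2}\le(be^\kappa)^{-3/2}\int_\Gamma(\rho+\rho')^{3/2}\le Ce^{-3\kappa/2}.
\]
These bounds do not depend on the weights. After shrinking the supports, we obtain
\[
J(u)-J_*\ge c\,\theta\eta\,e^{\kappa+1}-C\theta^{3/2}e^{-3\kappa/2}\qquad\text{for }0<\theta\le\tfrac12 .
\]
Take $\theta=c'\eta^2e^{5\kappa+2}$, with $c'$ so small that $\theta\le\frac12$ and the second term is at most half of the first. Then $J(u)-J_*\ge c\,\eta^3e^{6\kappa+3}$. This is the claim, with $\alpha=1/(6\kappa+3)$.
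\end{proof}

Since $\Omega_T$ has finite measure and is exhausted by compact sets, we obtain the following.

\begin{corollary}\label{cor:asym}
Under {\rm(A1)--(A2)}, $\Delta_{u_n}\to0$ in measure on $\Omega_T$ along every minimizing sequence in $\U$. In particular, $\Delta_{u_M}\to0$ in measure as $M\to\infty$. If $u\in\U$ and $J(u)=J_*$, then $\Delta_u=0$ a.e., and so $u(z)$ minimizes $H(z,\cdot)$ for a.e.\ $z$.
\end{corollary}

The infimum $J_*$ need not be attained in $\U$, so we turn to measurable controls. We call $u:\Omega_T\to R_U$ an \emph{optimal measurable feedback} if it is the $L^2$ limit of a minimizing sequence in $\U$. Equivalently, it minimizes the lower semicontinuous envelope of $J$ in $L^2$.

The next theorem is a version of Stegall's variational principle \cite{St}, which is applied to control problems in \cite{DW}. We include the short proof for continuous prices.

\begin{theorem}\label{thm:generic}
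Assume {\rm(A1)--(A2)}. For all $p$ in a dense $G_\delta$ subset of $C(\overline{\Omega_T};\R^3)$, the problem with control cost $\ell(z,w)+p(z)\cdot w$ has exactly one optimal measurable feedback. Every minimizing sequence converges to it in $L^2$, and so do the minimizers $u_M$ as $M\to\infty$.
\end{theorem}

\begin{proof}
Let $J_p$ be the perturbed cost. Let $\mathcal O_n$ be the set of $p$ such that, for some $\eps>0$, the set $\{u\in\U:J_p(u)\le\inf J_p+\eps\}$ has $L^2$ diameter less than $1/n$. It is open because $|J_p-J_{p'}|\le C\|p-p'\|_\infty$.

To prove density, fix $p$ and $h>0$, and put $\Phi(u)=J_p(u)-\frac h2\|u\|_2^2$. Choose $\hat u\in\U$ with $\Phi(\hat u)\le\inf\Phi+\eps$, and let $p'=p-h\hat u$. Then $\|p'-p\|_\infty\le\sqrt3\,h$ and
\[
J_{p'}(u)=\Phi(u)+\tfrac h2\|u-\hat u\|_2^2-\tfrac h2\|\hat u\|_2^2 .
\]
Every $\eps$-minimizer of $J_{p'}$ therefore satisfies $\frac h2\|u-\hat u\|_2^2\le2\eps$, so $p'\in\mathcal O_n$ when $\eps$ is small.

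By Baire's theorem, $\bigcap_n\mathcal O_n$ is a dense $G_\delta$. For $p$ in this set, all minimizing sequences are Cauchy and have the same limit.
\end{proof}

The last theorem of this section requires no genericity.

\begin{theorem}\label{thm:meas}
Assume {\rm(A1)--(A2)}, and let $u_n\in\U$ be a minimizing sequence with $u_n\to u$ in $L^2$. Along a subsequence, the states converge weakly in $L^{3/2}_{\rm loc}(\Omega_T)$ to an a.e.\ positive function $\rho$, and the costates converge locally uniformly to a function $q$. The function $q$ has pointwise derivatives a.e.\ in the sense of {\rm(E5)}, and
\begin{gather}
\int_{\Omega_T}\rho\,(\varphi_t+L^u\varphi)=-\int_\Omega\rho_0\,\varphi(0)\quad\text{for all }\varphi\in C_c^\infty(\Omega\times[0,T)),\tag{FP}\\
q_t+L^uq=G\quad\text{a.e. in }\Omega_T,\tag{ADJ}\\
H(z,u(z))=\min_{w\in R_U}H(z,w)=\min_v\mathcal H(z,v)\quad\text{for a.e. }z\in\Omega_T.\tag{OPT}
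\end{gather}
\end{theorem}

\begin{proof}
Pass to a subsequence with $u_n\to u$ a.e. The convergence of the states and the positivity of $\rho$ follow from Lemma~\ref{lem:occ}. The convergence of the costates follows from Theorem~\ref{thm:wp}(b) and (E2). Identity (FP) is the limit of \eqref{eq:test}, since times below $\eps$ contribute $O(\eps)$ uniformly in $n$. The pointwise differentiability and (ADJ) follow from (E5).

We claim that $\nabla q_n\to\nabla q$ and $\nabla^2q_n\to\nabla^2q$ in measure. Let $g$ be any weak-$*$ limit point of
\[
g_n=\min\{1,\ |\nabla q_n-\nabla q|+|\nabla^2q_n-\nabla^2q|\}.
\]
It suffices to show that $g=0$. Almost every $z_0$ has the following properties, with averages taken over parabolic cylinders: the conclusion of (E5) holds with a polynomial $\pi$; it is a Lebesgue point of $u$, $G$ and $g$; and $\nabla q$, $\nabla^2q$ are approximately continuous there.

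Fix such a point. On $Q=B_1\times(0,2)$ define
\[
\psi(y,\tau)=r^{-2}(q_n-\pi)(x_0+ry,\ t_0+r^2\tau),
\]
and let $P$ be the corresponding rescaling of $\partial_t+L^{u_n}$. Its bounds and ellipticity are uniform in $n$ and in small $r$. The function $P\psi$ is the rescaling of $G-\pi_t-L^{u_n}\pi$. Letting first $n\to\infty$ and then $r\to0$, we get
\[
\sup_Q|\psi|+\|P\psi\|_{L^3(Q)}\to0 .
\]
By (E4), $\nabla^2\psi\to0$ in measure on $Q^+$ in the same iterated limit.

For the gradient, solve $P\phi=-2|\psi P\psi|$ in $Q$ with zero lateral and final data, and put $\Psi=\sup_Q\psi^2-\psi^2+\phi$. Then $\Psi\ge0$ and $P\Psi\le-c|\nabla\psi|^2$, while $\sup_Q\Psi\to0$ by (E1). Applying (E3) to multiples of $\Psi$ shows that $\nabla\psi\to0$ in measure on $Q^+$. Undoing the scaling, the mean of $g$ over the image of $Q^+$ tends to zero with $r$. Thus $g(z_0)=0$, which proves the claim.

For each pattern $v$, the definition of the defect gives
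\[
\ell(z,u_n)-\bar\ell_v+\rho_n\,(L^{\bar\ba_v}-L^{u_n})q_n\le\Delta_{u_n}.
\]
By the claim and Corollary~\ref{cor:asym}, along a further subsequence every factor other than $\rho_n$ converges a.e., and $\Delta_{u_n}\to0$ a.e. By the theorems of Egorov and Lusin, these convergences are uniform, with bounded limits, on compact sets that exhaust $\Omega_T$ up to a null set. On such sets the inequality passes to the weak limit. Hence $H(z,u(z))\le\mathcal H(z,v)$ a.e. Using the countable family of patterns and \eqref{eq:classical}, we obtain (OPT).
\end{proof}

A measurable feedback has no boundary trace. Accordingly, Theorem~\ref{thm:meas} is an interior statement: the boundary and terminal conditions are imposed on the approximations, and we do not assert them for the limit.

\section{Explicit conditions and examples}\label{sec:examples}

For layered patterns, the cell problem can be solved by hand.

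\begin{corollary}\label{cor:lam}
Let $z=(x,t)$ be a point where {\rm(OPT)} holds, and write $u=u(z)$. For all $w\in R_U$ and $\xi\ne0$,
\begin{equation}\label{eq:lam}
\ell(z,w)-\ell(z,u)\ge\frac{D^u\xi\cdot\xi}{D^w\xi\cdot\xi}\;\rho\,(L^w-L^u)q .
\end{equation}
If $w$ differs from $u$ in only one component, then
\begin{equation}\label{eq:det}
\ell(z,w)-\ell(z,u)\ge\frac{\det D^u}{\det D^w}\;\rho\,(L^w-L^u)q .
\end{equation}
\end{corollary}

\begin{proof}
If a pattern $v$ depends only on $\xi\cdot y$, the solution of \eqref{eq:m} is proportional to $1/(D^v\xi\cdot\xi)$. Let such patterns converge a.e.\ to one that equals $w$ on a fraction $\vartheta$ of the period and equals $u$ on the rest. With $\Lambda$ the ratio in \eqref{eq:lam}, (OPT) gives
\[
\vartheta\big(\ell(z,w)-\ell(z,u)\big)\ge\frac{\vartheta\Lambda}{1-\vartheta+\vartheta\Lambda}\;\rho\,(L^w-L^u)q .
\]
Divide by $\vartheta$ and let $\vartheta\to0$ to obtain \eqref{eq:lam}.

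If only one component changes, then $D^u-D^w$ has rank at most one. The eigenvalues of $(D^w)^{-1}D^u$ are then $1$ and $\det D^u/\det D^w$. Take $\xi$ to be an eigenvector for the latter.
\end{proof}

Pontryagin's condition is \eqref{eq:lam} with the ratio replaced by $1$. The extra factor has a simple meaning. Stricter contact restrictions lower the transmission noise, so the epidemic state lingers in thin strips where they are imposed. The benefit grows with the time spent in the strips, while the control cost is charged by their area.

In both examples below, $u_1^{\max}>0$ and $z_0=(x_0,t_0)$ is a fixed point of $\Omega_T$.

\begin{example}[The exact principle can fail for every $M$]\label{ex:fail}
Let $\Psi\in C_c^\infty(\Omega_T)$ equal $(t_0-t)I$ near $z_0$. Take $\ell=0$, $K=0$ and $G=\Psi_t+\max_wL^w\Psi$. By \eqref{eq:test},
\[
J(u)=\int\rho\,\big(\max_wL^w\Psi-L^u\Psi\big).
\]
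Near $z_0$, a maximizer has $w_1=0$ for $t<t_0$ and $w_1=u_1^{\max}$ for $t>t_0$. Since $\rho>0$, it follows that $J(u)>0$ for every $u\in\U$.

Given $u$, we can change it inside a compact subset of $\Omega_T$ to a control $\tilde u\in\U$ that is close in $L^3(\operatorname{supp}\Psi)$ to a measurable maximizer. By Lemma~\ref{lem:occ}, we can thus arrange $J(\tilde u)<J(u)$. If $u$ minimized $H$ a.e., then $L^uq\ge L^{\tilde u}q$ a.e., and Lemma~\ref{lem:diff} would give $J(\tilde u)\ge J(u)$.

Hence no Lipschitz control minimizes the Hamiltonian \eqref{eq:H} a.e. In particular no $u_M$ does, and the limit in Corollary~\ref{cor:asym} cannot be replaced by an identity at finite $M$.
\end{example}

\begin{example}[Patterns give a strictly stronger condition]\label{ex:strict}
Let $\Psi\in C_c^\infty(\Omega_T)$ equal $-I$ near $z_0$, and take $K=0$ and $G=\Psi_t+L^0\Psi$. The control $u\equiv0$ has costate $\Psi$. Let $\rho$ be its state, and write
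\[
\rho\,(L^w-L^0)\Psi=\sum_kw_k\,b_k(z,w_k),
\]
where the $b_k$ are continuous and compactly supported in $z$. Put $p_k(z)=\max_{w_k}|b_k(z,w_k)|$ and $\ell(z,w)=p(z)\cdot w+\eps|w|^2$. Then $H(z,w)-H(z,0)\ge\eps|w|^2$, so $0$ is the unique minimizer of the Hamiltonian at every point.

Near $z_0$ we have $p_1=b_1=\rho\beta SI>0$. For $w=(u_1^{\max},0,0)$, condition \eqref{eq:det} reads
\[
\eps\,u_1^{\max}\ge\Big(\frac{\det D^0}{\det D^w}-1\Big)\rho\,\beta SI .
\]
The right side is positive and does not depend on $\eps$. For small $\eps$, the inequality fails on an open set, so $\Delta_0>0$ there. Theorem~\ref{thm:main} gives $J(0)>J_*$. Thus an iteration that updates the control by pointwise minimization of $H$, with or without a quadratic penalty on the step, stops at this control, although \eqref{eq:det} shows that it is not optimal.
\end{example}

\section{Conclusion}

Under (A1)--(A2), the optimality gap of a Lipschitz feedback controls, in measure, its failure to satisfy a minimum principle over periodic patterns. The estimate does not depend on the regularity of the feedback. It therefore applies to the minimizers of \cite{PR} as their Lipschitz bound grows, and it yields the exact principle for their strong limits. Three questions are not settled here: the endpoint cases $u_1^{\max}=1$ and $u_2^{\max}=1$, a rate for $J(u_M)\to J_*$, and the existence of an optimal measurable feedback for a prescribed control cost rather than a generic one.

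\end{document}
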